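# Worst-Case Rates for Ordinal Embedding from Ranked Distances in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal embedding, or non-metric multidimensional scaling, seeks to recover points of $\mathbb R^d$, up to a similarity, from the ranking of their pairwise distances. If the points are $\varepsilon$-dense in a domain, every configuration with the same ranking is known to be accurate to order $\varepsilon$. The optimal worst-case rate in dimension $d\ge2$ has remained open.

We show that on a convex domain the worst-case root mean squared error has order exactly $\varepsilon^2$ for every $d\ge3$, and order $\varepsilon^{2-o(1)}$ in the plane. The largest error of any single point is at most $\varepsilon^{2-1/d-o(1)}$. An estimator based on linear programming attains these bounds in polynomial time for a fixed domain.

The main tool is an equidistribution theorem. Moving each point of the domain arbitrarily by at most $\varepsilon$ barely changes, in mean square, the distribution of distances at resolutions coarser than $\varepsilon^2$.

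## 1. Introduction

We consider the problem of recovering points $x_1,\dots,x_n\in\mathbb R^d$ from comparisons between their distances. Write $s_{ij}=|x_i-x_j|^2$. A configuration $y_1,\dots,y_n\in\mathbb R^d$, not all equal, is an *ordinal embedding* of $x$ if

$$s_{ij}<s_{kl}\quad\Longrightarrow\quad |y_i-y_j|\le|y_k-y_l|\qquad\text{for all }i,j,k,l.\tag{1}$$

This is the basic model for learning a representation from relative judgments (Shepard, 1962; Kruskal, 1964). The comparisons are invariant under similarities, so the error is measured after aligning $y$ with $x$ by a similarity.

Recovery requires that the points fill a region, since two distant clusters can be moved further apart without changing any comparison. We call $x$ *$\varepsilon$-dense* in a domain $\Omega$ if all $x_i$ lie in $\Omega$ and every point of $\Omega$ is within distance $\varepsilon$ of some $x_i$.

Kleindessner and von Luxburg (2014) proved that the error vanishes as $\varepsilon\to0$. Arias-Castro (2017) proved that it is $O(\varepsilon)$ and left open whether this rate is optimal. Ellenberg and Jain (2019), working with triplet comparisons, found the optimal exponent on the line and asked for it in higher dimensions. To our knowledge, no bound better than $O(\varepsilon)$ has been published for $d\ge2$, either for the maximum error or for the mean error.

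In this work, we show that for the problem (1) the optimal exponent in mean square is $2$ in every dimension $d\ge2$.

### 1.1 The worst-case model and contributions

We make three contributions.

(i) We determine the worst-case root mean squared error, up to a constant for $d\ge3$ and up to a subpolynomial factor for $d=2$ (Theorems 3 and 4).

(ii) We improve the exponent of the maximum error from $1$ to $2-1/d$. The rate of Arias-Castro is therefore not optimal in any dimension $d\ge2$.

(iii) We give a polynomial-time estimator with the same guarantees (Theorem 5).

An $\varepsilon$-dense sample may put almost all of its points in one tiny cluster. We therefore average the error over the domain, charging each location with the worst point near it.

**Definition 1 (Local error).** For a similarity $S$ and $z\in\Omega$, let

$$e_S(z)=\max\{|S(y_i)-x_i| : |x_i-z|\le\varepsilon\}.$$

Then $\sup e_S=\max_i|S(y_i)-x_i|$. If $\Omega$ is convex and the points are also $c\varepsilon$-separated, the sample average $n^{-1}\sum_i|S(y_i)-x_i|^2$ is comparable to $\|e_S\|_{L^2(\Omega)}^2$.

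**Theorem 2 (Informal).** *Over all $\varepsilon$-dense configurations in a bounded convex domain and all their ordinal embeddings, the largest value of $\inf_S\|e_S\|_{L^2}$ has order $\varepsilon^2$ if $d\ge3$, and $\varepsilon^{2-o(1)}$ if $d=2$.*

For $n$ evenly spread points, the guarantee thus improves from $n^{-1/d}$ to $n^{-2/d}$, up to the extra factor in the plane.

### 1.2 Related work

**Uniqueness and rates.** Shepard (1966) argued that a continuum of points is determined by its distance comparisons. Besides the finite-sample results above, Le Gouic (2015) treats geodesic spaces, and Coda and Arias-Castro (2026) treat spheres. We use the $O(\varepsilon)$ bound of Arias-Castro (2017) to linearize the problem. Our estimator starts from a landmark construction similar to the one in that paper.

**Triplet comparisons.** A weaker form of the data imposes (1) only for $i=k$. Here Arias-Castro (2017) reports the rate $\varepsilon^{1/2}$. Ellenberg and Jain (2019) prove the rate $\varepsilon^{1+o(1)}$ for $d=1$ and a lower bound $\varepsilon^{2d+o(1)}$ in general. Our lower bound also applies to triplets, but our upper bounds use the full ranking. Jain, Jamieson and Nowak (2016) study noisy triplets with a known link function, a model in which the noise itself carries metric information.

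**Distances in well-spaced sets.** Mattila (1987) related the $L^2$ norm of a distance distribution to spherical averages of a Fourier transform. Guth, Solomon and Wang (2019) showed that a well-spaced planar set with spacing $\varepsilon$ determines $\varepsilon^{-2+o(1)}$ well-separated distances. They reduce the problem to incidences between tubes and use induction on scales.

Our recursion follows the pattern of their induction, and the planar case of Proposition 7 should be regarded as a variant of their estimate. We run the recursion with the classical inversion formula for Gaussians and the majorant principle for mean values (Montgomery, 1994, Chapter 7). This form works in every dimension, allows square-summable weights, and loses only a constant when $d\ge3$.

**Rigidity.** We pass from distances to coordinates through an inequality of nonlocal Korn type. See Mengesha (2012) for inequalities of this kind. We prove the version that we need.

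## 2. An estimator for ordinal embedding

**Model assumptions.** We use the following two conditions throughout.

- **(Ω)** $d\ge2$, and $\Omega\subset\mathbb R^d$ is open and convex with diameter $1$. We fix a ball $B(z_0,4r)\subset\Omega$.
- **(ε)** The configuration $x$ is $\varepsilon$-dense in $\Omega$, and $\varepsilon$ is below a threshold depending only on $\Omega$.

The constants $c,C>0$ may change from line to line. They depend only on $\Omega$, and on the parameter $A$ or the kernel $\varphi$ in statements where these appear. We write $|E|$ for Lebesgue measure and set

$$L_\varepsilon=1\quad(d\ge3),\qquad L_\varepsilon=\exp\big(C\sqrt{\log(1/\varepsilon)}\big)\quad(d=2).$$

The estimator receives the comparisons and $\varepsilon$, which we take to be a power of two. It uses a small constant $\sigma_0$, also a power of two, and a large constant $n_0$.

**Step 1: embed a bounded number of landmarks.** Select $n_0$ points by farthest-point traversal (Gonzalez, 1985), which needs only comparisons. Only finitely many rankings occur among $n_0$ points, so an embedding of the landmarks with diameter $1$ can be read, to fixed precision, from a finite table. Place every other point at its nearest landmark. Call the result $\tilde x$, and set $\sigma=\sigma_0$.

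**Step 2: solve the linearized comparisons.** Let

$$Q_{ij}(w)=|\tilde x_i-\tilde x_j|^2+2(\tilde x_i-\tilde x_j)\cdot(w_i-w_j).$$

By linear programming, find $w_1,\dots,w_n\in[-\sigma,\sigma]^d$ such that $Q_{ij}(w)\le Q_{kl}(w)+4\sigma^2$ whenever $s_{ij}<s_{kl}$.

**Step 3: refine.** If $\sigma=\varepsilon$, return $\tilde x+w$. Otherwise replace $\tilde x$ by $\tilde x+w$, rounded to a dyadic grid so that no point moves by more than $\sigma/4$. Halve $\sigma$ and return to Step 2.

### 2.1 Error bounds

**Theorem 3 (Every ordinal embedding is accurate).** *Assume (Ω) and (ε). For every ordinal embedding $y$ of $x$ there is a similarity $S$ such that*

- *(a) $\|e_S\|_{L^2(\Omega)}\le CL_\varepsilon\,\varepsilon^2$;*
- *(b) $\max_i|S(y_i)-x_i|\le CL_\varepsilon\,\varepsilon^{2-1/d}$;*
- *(c) $|\{e_S>CL_\varepsilon K\varepsilon^2\}|\le CK^{2-2d}$ for every $K\ge1$.*

**Theorem 4 (Lower bound).** *Assume (Ω). For all small $\varepsilon$ there are two $\varepsilon$-dense, $c\varepsilon$-separated configurations $x,y$ whose distances have the same ranking, without ties, and such that $e_S\ge c\varepsilon^2$ on $B(z_0,r)$ for every similarity $S$.*

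**Theorem 5 (Computation).** *Assume (Ω) and (ε). For fixed $\Omega$ the estimator runs in time polynomial in $n$, and its output satisfies (a)–(c).*

**Remark 6.** By (c), the rate in (a) holds in every $L^p$ with $p<2d-2$.

Our results have three restrictions of scope.

(i) We do not determine the exponent of the maximum error. We only place it in $[2-1/d,\,2]$.

(ii) In the plane, the upper and lower bounds in mean square differ by the factor $L_\varepsilon$.

(iii) The dimension is fixed, and we do not track how the constants depend on it.

## 3. Analysis of the Estimator

We state the three main estimates here and prove them in Appendix A.

### 3.1 Equidistribution of distances

Let $\mu$ be a finite real signed measure with compact support in $\mathbb R^d$. Put $\|\mu\|_*^2=\sum_Q|\mu|(Q)^2$, where $Q$ ranges over the cubes of the unit grid. For $\tau=\alpha+i\beta$ with $\beta>0$, define

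$$\Theta_\mu(\tau)=\iint e^{\pi i\tau|a-b|^2}\,d\mu(a)\,d\mu(b).$$

**Proposition 7.** *If $\|\mu\|_*\le1$, $0<\beta\le1$ and $X\ge2\beta$, then*

$$\int_{X/2\le|\alpha|\le X}|\Theta_\mu(\alpha+i\beta)|^2\,d\alpha\le C\beta^{1-d}\big((\beta/X)^{d-1}+L_\beta X^{d-1}\big).$$

When $\mu\ge0$, the function $\Theta_\mu$ has nonnegative Fourier coefficients. So does its transform under $\tau\mapsto-1/\tau$. Each of these two facts bounds a long mean value by a short one. Used in turn, they give a recursion that contracts when $d\ge3$.

Now let $\chi,\chi':\Omega\to\Omega$ be measurable maps that move no point by more than $\varepsilon$. For a function $F$ on $\Omega^2$, let $m_F$ be the image of the measure $F(z,z')e^{-s}\,dz\,dz'$ under $s=|\chi(z)-\chi'(z')|^2$. When both maps are the identity, $m_F$ has the density

$$p_F(s)=\tfrac12e^{-s}s^{d/2-1}\int_\Omega\int_{\mathbb S^{d-1}}F(z,z+\sqrt s\,\theta)\,d\theta\,dz,\qquad 0\le s\le1,\tag{2}$$

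where $F$ is extended by zero. Write $\varphi_\eta(s)=\eta^{-1}\varphi(s/\eta)$.

**Proposition 8.** *Let $\varphi\in C_c^\infty(\mathbb R)$ have integral $1$. Let $1\le K\le\varepsilon^{-1/d}$ and $\eta=K\varepsilon^2$. If $F(z,z')=f(z)f'(z')$ with real $f,f'\in L^2(\Omega)$, then*

$$\|\varphi_\eta*m_F-p_F\|_{L^2(\mathbb R)}^2\le CL_\varepsilon K^{1-d}\,\|f\|_2^2\,\|f'\|_2^2.$$

### 3.2 From equidistribution to embedding error

An ordinal embedding can stretch one distance much more than the others only if that distance borders a gap in the set of the other distances. Proposition 8 shows that long gaps have small total length, and that few points can send many of their distances into them. Away from the gaps, the stretch of a pair is nearly a function of its length, and this forces the embedding to be close to a similarity.

The argument tolerates violations of order $\varepsilon^2$, so it also applies to the estimator.

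**Proposition 9.** *Fix $A\ge1$. Assume (Ω) and (ε), with the threshold depending also on $A$. Suppose that $|y_i-x_i|\le A\varepsilon$ for all $i$, and that*

$$s_{ij}<s_{kl}\quad\Longrightarrow\quad|y_i-y_j|^2\le|y_k-y_l|^2+A\varepsilon^2.$$

*Then (a)–(c) of Theorem 3 hold for a similarity $S$ of ratio $1+O(\varepsilon)$.*

## 4. Conclusion

In dimension at least two, the ranking of distances locates a typical point of an $\varepsilon$-dense configuration to precision about $\varepsilon^2$. No randomness is needed, and a perturbed lattice shows that the exponent cannot be improved.

The exact exponent of the maximum error remains open. Extending our argument to triplets would require a version of Proposition 8 for the distances from a single typical point. Our recursion does not provide this, because the second positivity property is then lost.

## Appendix A. Proofs of the error bounds

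### A.1 Mean values of the theta function

For $F$ on the upper half-plane, write

$$I_F(X,\beta)=\int_{|\alpha|\le X}|F(\alpha+i\beta)|^2d\alpha,\qquad J_F(X,\beta)=\int_{X/2\le|\alpha|\le X}|F(\alpha+i\beta)|^2d\alpha.$$

The first lemma is the majorant principle.

**Lemma 10.** *Let $m$ be a complex measure and $M$ a finite positive measure on $\mathbb R$, with $|m|\le M$. If $X\ge T>0$, their Fourier transforms satisfy*

$$\int_{-X}^X|\hat m|^2\le\frac{6X}{T}\int_{-T}^T|\hat M|^2.$$

*Proof.* The function $k(\alpha)=(1-|\alpha|/T)_+$ has a nonnegative Fourier transform. Expanding the square gives, for every $\alpha_0$,

$$\int k(\alpha-\alpha_0)|\hat m(\alpha)|^2d\alpha\le\iint\hat k(s-s')\,dM(s)\,dM(s')=\int k|\hat M|^2.$$

We have $k\ge1/2$ on $[-T/2,T/2]$, and at most $3X/T$ intervals of length $T$ cover $[-X,X]$. ∎

**Lemma 11.** *Let $F,G$ be holomorphic on the upper half-plane, with $|F(\tau)|=|\tau|^{-d/2}|G(-1/\tau)|$. If $X\ge2\beta$, then*

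$$J_F(X,\beta)\le CX^{2-d}\sup_{\beta'\ge\beta/(8X^2)}I_G(4/X,\beta').$$

*Proof.* The mean value inequality on disks of radius $\beta/2$ gives $J_F(X,\beta)\le C\beta^{-1}\iint_U|F|^2$, where

$$U=\{X/4\le|\operatorname{Re}\tau|\le5X/4,\ \ \beta/2\le\operatorname{Im}\tau\le3\beta/2\}.$$

On $U$ we have $X/4\le|\tau|\le2X$. Hence $\tau'=-1/\tau$ satisfies $|\operatorname{Re}\tau'|\le4/X$ and $\beta/(8X^2)\le\operatorname{Im}\tau'\le24\beta/X^2$. Changing variables to $\tau'$ introduces the Jacobian $|\tau|^4$. The result is at most $C\beta^{-1}\cdot X^{4-d}\cdot\beta X^{-2}$ times the stated supremum. ∎

**Proof of Proposition 7.** Write $\Theta=\Theta_\mu$. Let $\Theta^\circ_\mu$ be the same integral restricted to $|a-b|>1$, and put

$$\Phi(\tau)=\int e^{\pi i\tau|\xi|^2}\Big|\int e^{2\pi i\xi\cdot a}d\mu(a)\Big|^2d\xi.$$

The Fourier transform of the Gaussian gives $|\Theta(\tau)|=|\tau|^{-d/2}|\Phi(-1/\tau)|$. Replacing $\tau$ by $-1/\tau$ gives the same identity with $\Theta$ and $\Phi$ exchanged.

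We have the pointwise bounds

$$|\Theta|+|\Phi|\le C(1+\beta^{-d/2}),\qquad|\Theta_\mu^\circ|\le C\beta^{-d/2},\qquad|\Theta-\Theta_\mu^\circ|\le C.\tag{3}$$

Those for $\Theta$, $\Theta_\mu^\circ$ and their difference follow from Schur's test over pairs of unit cubes. That for $\Phi$ follows from $|\Phi(\tau)|\le\Phi(i\beta)=\beta^{-d/2}\Theta(i/\beta)$.

Define

$$\mathcal E(\beta)=1+\sup_{\|\mu\|_*\le1}\ \sup_{\beta'\ge\beta}\ \beta'^{\,d-1}I_{\Theta^\circ_\mu}(1,\beta').$$

This function is nonincreasing. By (3) it is finite, with $\mathcal E(\beta)\le1+C/\beta$.

*Long intervals for $\Theta$.* The coefficients of $\Theta_\mu^\circ$ are majorized by those of $\Theta^\circ_{|\mu|}$. Lemma 10 and (3) therefore give

$$I_\Theta(X,\beta)\le CX\big(1+\beta^{1-d}\mathcal E(\beta)\big)\qquad(X\ge1,\ \beta>0).\tag{4}$$

*Short intervals for $\Phi$.* Let $D\ge1$ and $0<b\le1$. For $2b\le Y\le1/D$, Lemma 11 and (4) give

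$$J_\Phi(Y,b)\le C\big(Y^{1-d}+b^{1-d}Y^{d-1}\mathcal E(bD^2/8)\big).$$

Sum over $Y=2^{-j}/D\ge2b$, and use (3) on $|\alpha|\le2b$. Since $d\ge2$, both sums are geometric, and

$$I_\Phi(1/D,b)\le Cb^{1-d}\big(1+D^{1-d}\mathcal E(bD^2/8)\big).\tag{5}$$

*Return to $\Theta$.* Let $2\beta\le X\le1$ and $b=\beta/(8X^2)$. If $X\le\sqrt\beta$, then $b\ge1/8$, and Lemma 11 with (3) gives $J_\Theta(X,\beta)\le CX^{1-d}$.

Otherwise $b\le1$. The coefficients of $\Phi(\cdot+i\beta')$ are nonnegative and decrease with $\beta'$. By Lemma 10,

$$I_\Phi(4/X,\beta')\le(24D/X)\,I_\Phi(1/D,b)\qquad\text{for all }\beta'\ge b.$$

Combine this with Lemma 11 and (5). In both cases we obtain

$$J_\Theta(X,\beta)\le C\beta^{1-d}\Big[(\beta/X)^{d-1}+X^{d-1}\big(D+D^{2-d}\mathcal E(\beta D^2/64)\big)\Big].\tag{6}$$

*The recursion.* For $\beta\le1$, sum (6) over $X=2^{-j}\ge2\beta$. Use (3) on $|\alpha|\le2\beta$, and again to pass from $\Theta$ to $\Theta^\circ_\mu$. For $\beta\ge1$, use $\mathcal E(\beta)\le C$. Taking suprema yields a constant $C_1\ge2$, independent of $D$, such that

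$$\mathcal E(\beta)\le C_1\big(D+D^{2-d}\mathcal E(\beta D^2/64)\big)\qquad(\beta>0,\ D\ge1).$$

If $d\ge3$, take $D=\max(8,2C_1)$. Then $\mathcal E(\beta)\le C_1D+\mathcal E(\beta)/2$, so $\mathcal E\le2C_1D$.

If $d=2$ and $\beta<1$, let $h=\sqrt{\log(1/\beta)}$ and $D=8e^h$. After $\lceil h/2\rceil$ iterations the argument of $\mathcal E$ is at least $1$, so

$$\mathcal E(\beta)\le C_1^{\lceil h/2\rceil}\big(2D+\mathcal E(1)\big).$$

Thus $\mathcal E(\beta)\le CL_\beta$ in every dimension. The proposition follows from (6) with $D=8$ when $X\le1$, and from (4) when $X\ge1$. ∎

### A.2 The distribution of distances

**Proof of Proposition 8.** Assume $\|f\|_2=\|f'\|_2=1$. Let $\mu$ and $\mu'$ be the images of $f\,dz$ and $f'\,dz$ under $\chi/\varepsilon$ and $\chi'/\varepsilon$. The preimage of a unit cube has volume at most $(3\varepsilon)^d$, so Cauchy–Schwarz gives $\|\mu\|_*^2,\|\mu'\|_*^2\le(3\varepsilon)^d$. With $\pi\tau=\varepsilon^2(\lambda+i)$,

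$$\hat m_F(\lambda):=\int e^{i\lambda s}dm_F(s)=\tfrac14\big(\Theta_{\mu+\mu'}(\tau)-\Theta_{\mu-\mu'}(\tau)\big).$$

Apply Proposition 7 with $\beta=\varepsilon^2/\pi$ and $X=\beta\Lambda$. For $\Lambda\ge2$ this gives

$$\int_{\Lambda/2\le|\lambda|\le\Lambda}|\hat m_F|^2\le C\big(\Lambda^{1-d}+L_\varepsilon(\varepsilon^2\Lambda)^{d-1}\big).$$

For the identity maps we may let $\varepsilon\to0$. Hence the same integral of $|\hat p_F|^2$ is at most $C\Lambda^{1-d}$.

By Plancherel's theorem it suffices to bound $\int|\hat\varphi(\eta\lambda)\hat m_F(\lambda)-\hat p_F(\lambda)|^2d\lambda$.

The maps change each squared distance by at most $4\varepsilon$, and $\eta\le\varepsilon$. So the integrand is at most $C\varepsilon^2K^2$ for $|\lambda|\le K$. This range contributes $C\varepsilon^2K^3\le CK^{1-d}$, because $K^{d+2}\le\varepsilon^{-2}$.

Since $\hat\varphi$ decays rapidly, the remaining range contributes at most

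$$C\sum_{\Lambda=2K,4K,\dots}\Big(\Lambda^{1-d}+L_\varepsilon\frac{(\varepsilon^2\Lambda)^{d-1}}{(1+\eta\Lambda)^{d}}\Big)\le CL_\varepsilon K^{1-d}.\qquad∎$$

### A.3 Gaps and large displacements

Let $\mathcal J=[r^4/2,\,2r^2]$. We use three elementary facts.

- **(G1)** For $F\equiv1$ we have $p_F\ge c$ on $\mathcal J$.
- **(G2)** If $|F|\le1$ and $F(z,z')$ vanishes unless $z\in H$ or $z'\in H$, then $|p_F|\le C|H|$.
- **(G3)** For each $a\in\Omega$ and unit vector $\theta$, there is a ball $B_{a,\theta}\subset\Omega$ of radius $r^2/2$ such that every $b$ within distance $r^2/2$ of it satisfies $|(a-b)\cdot\theta|\ge r^2$ and $|a-b|\le r$.

The first two follow from (2). For (G3), convexity gives $B(a',4r^2)\subset\Omega\cap\overline B(a,r)$, where $a'=a+r(z_0-a)$. Center $B_{a,\theta}$ at $a'\pm2r^2\theta$, with the sign of $(a'-a)\cdot\theta$.

For displacements $v_1,\dots,v_n\in\mathbb R^d$, let $\ell_{ij}=(x_i-x_j)\cdot(v_i-v_j)$. Put $A'=3A^2$. We call $v$ *admissible* if

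$$s_{ij}<s_{kl}\quad\Longrightarrow\quad\ell_{ij}\le\ell_{kl}+(s_{kl}-s_{ij})+A'\varepsilon^2.\tag{7}$$

Let $\iota(z)$ be the index of the point $x_i$ nearest to $z$. Let $v^*(z)=\max\{|v_i|:|x_i-z|\le\varepsilon\}$, and let $\iota^*(z)$ be an index attaining this maximum. In both cases ties go to the smallest index.

Fix a smooth $\varphi\ge0$ with integral $1$ and support in $(0,1)$. Lemmas 12 and 14 use the parameters

$$1\le K\le\varepsilon^{-1/d},\qquad\eta=K\varepsilon^2,\qquad\omega=L_\varepsilon K^{1-d},\qquad t\ge\eta,$$

and the set $G=\{z\in\Omega:|v_{\iota(z)}|\le t\}$.

**Lemma 12.** *There are constants $\delta_0>0$ and $C_2\ge1$ such that, if $v$ is admissible, $|\Omega\setminus G|\le\delta_0$ and $\omega\le\delta_0$, then*

$$|\{v^*>C_2t\}|\le C\omega^2,\qquad\max_i|v_i|\le C(t+\varepsilon\omega).$$

*Proof.* Call the pairs $(\iota(z),\iota(z'))$ with $z,z'\in G$ *good*. They satisfy $|\ell|\le2t$. Remove their finitely many squared distances from $\mathcal J$. Let $\Gamma$ be the union of the closures of those remaining intervals that have length at least $2\eta$.

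*The set $\Gamma$ is small.* Apply Proposition 8 with $\chi=\chi'=x_\iota$ and $F=1_{G\times G}$. The function $\varphi_\eta*m_F$ vanishes on at least half of each interval of $\Gamma$. By (G1) and (G2), $p_F\ge c$ on $\mathcal J$ when $\delta_0$ is small. Therefore $|\Gamma|\le C\omega$.

*Large displacements send distances into $\Gamma$.* Let $C_2=2(4+A')/r^2$, and suppose that $|v_i|>C_2t$. Set

$$w=\min(r^2|v_i|/2,\ \varepsilon)\ge2\eta,\qquad G_i=G\cap B_{x_i,\,v_i/|v_i|}.$$

For small $\delta_0$ we have $|G_i|\ge c$. Let $z'\in G_i$ and $j=\iota(z')$. By (G3), $s_{ij}\in[r^4,r^2]$ and

$$|\ell_{ij}|\ge r^2|v_i|-t>2t+A'\varepsilon^2+w.$$

If $\ell_{ij}>0$, then by (7) no good squared distance lies in $(s_{ij},s_{ij}+w]$. If $\ell_{ij}<0$, none lies in $[s_{ij}-w,s_{ij})$. In either case, $s_{ij}$ is an endpoint of a closed interval of length $w$ contained in $\Gamma$.

*The measure bound.* Let $H=\{v^*>C_2t\}$. Take $\chi=x_{\iota^*}$, $\chi'=x_\iota$ and $F=1_{H\times G}$. The previous step gives $m_F(\Gamma)\ge c|H|$. The set $\Gamma'=\Gamma+[0,\eta]$ has measure at most $2|\Gamma|$. By (G2), Proposition 8 and Cauchy–Schwarz,

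$$c|H|\le\int_{\Gamma'}\varphi_\eta*m_F\le C|H||\Gamma|+C|\Gamma|^{1/2}(\omega|H|)^{1/2}\le C\omega|H|^{1/2}.$$

Hence $|H|\le C\omega^2$.

*The maximum bound.* Fix $i$ with $|v_i|>C_2t$. The points $z'$ for which $s_{i\iota(z')}$ lies in a given interval of length $4\varepsilon$ are contained in a spherical shell of volume at most $C\varepsilon$. So, as $z'$ ranges over $G_i$, we find at least $c/\varepsilon$ values of $s_{i\iota(z')}$ that are $2\varepsilon$-separated.

Their adjacent intervals of length $w$ have disjoint interiors, and thus $cw/\varepsilon\le|\Gamma|\le C\omega$. For small $\delta_0$ this forces $w<\varepsilon$. Then $w=r^2|v_i|/2$, and $|v_i|\le C\varepsilon\omega$. ∎

### A.4 Alignment with a similarity

Let $\mathcal T$ be the finite-dimensional space of fields $T(z)=b+\kappa z+Wz$, with $b\in\mathbb R^d$, $\kappa\in\mathbb R$ and $W$ skew-symmetric. We equip it with the norm of $L^2(\Omega;\mathbb R^d)$. For $g\in L^2(\Omega;\mathbb R^d)$, put

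$$\mathcal Dg(z,z')=(z-z')\cdot(g(z)-g(z')).$$

For $k=0,1,2$, let $q_k$ be the density (2) for $F=(\mathcal Dg)^k$.

**Lemma 13.** *We have $\ \mathcal V(g):=\int(q_0q_2-q_1^2)\,ds\ge c\,\inf_{T\in\mathcal T}\|g-T\|_2^2$.*

*Proof.* By Cauchy–Schwarz, $\mathcal V$ is a nonnegative quadratic form. It vanishes only if $\mathcal Dg$ is almost everywhere a function of $|z-z'|$.

Write $s=|z-z'|^2$ and $N(z,z')=q_0(s)e^{-s}(z-z')(z-z')^\top$. Then

$$\mathcal V(g)=2\int g(z)^\top\Big(\int N(z,z')\,dz'\Big)g(z)\,dz-2\iint g(z)^\top N(z,z')\,g(z')\,dz\,dz'-\|q_1\|_2^2.$$

By (G1) and (G3), the matrix in the first term is uniformly positive definite. The kernel $N$ is bounded. By (2) and symmetry, the map $g\mapsto q_1\in L^2[0,1]$ also has a bounded kernel.

The operator of $\mathcal V$ is therefore a compact perturbation of an invertible operator, and it has closed range. So $\mathcal V$ is coercive on the orthogonal complement of its null space. It remains to show that this null space lies in $\mathcal T$.

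Suppose that $\mathcal Dg=\psi(|z-z'|)$ almost everywhere. This identity is invariant under translations. It therefore holds for every mollification $g_h$ of $g$, on the convex set of points at distance more than $h$ from $\partial\Omega$.

By continuity, $\mathcal Dg_h$ takes equal values on all congruent pairs. Letting $z'\to z$ shows that $\theta^\top\nabla g_h(z)\,\theta$ equals a constant $\kappa$, independent of $z$ and of the unit vector $\theta$. Thus $g_h(z)-\kappa z$ has zero symmetric gradient, and $g_h\in\mathcal T$. Letting $h\to0$ gives $g\in\mathcal T$. ∎

**Lemma 14.** *Let $v$ be admissible and $\omega\le1$. Put $g(z)=t^{-1}v_{\iota(z)}1_G(z)$. There is $T\in\mathcal T$ with $\|T\|_2\le C$ and*

$$\|g-T\|_2^2\le C\big(|\Omega\setminus G|+\sqrt\omega+\eta/t+\varepsilon\big).$$

*Proof.* Take $\chi=\chi'=x_\iota$ and $F_k=(\mathcal Dg)^k1_{G\times G}$ for $k=0,1,2$. With $\check\varphi(s)=\varphi(-s)$, set

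$$a_k=\varphi_\eta*m_{F_k},\qquad b_k=\check\varphi_\eta*m_{F_k},\qquad p_k=p_{F_k}.$$

Since $|g|\le1$, each $F_k$ is a sum of a bounded number of products of bounded functions of $z$ and of $z'$. By Proposition 8, $a_k$ and $b_k$ are within $C\sqrt\omega$ of $p_k$ in $L^2$. By (G2), $|p_k|\le C$ and $|p_k-q_k|\le C|\Omega\setminus G|$.

Fix $s$. Let $P\in G\times G$ contribute to $a_0(s)$, and let $P'\in G\times G$ contribute to $b_0(s)$. The corresponding sample pairs have squared distances in $(s-\eta,s)$ and $(s,s+\eta)$, respectively. On $G\times G$, the function $\mathcal Dg$ differs from the corresponding $\ell/t$ by at most $4\varepsilon$. So (7) gives

$$\Delta:=\mathcal Dg(P)-\mathcal Dg(P')\le\gamma:=(2+A')\eta/t+8\varepsilon.$$

Also $\Delta\ge-4$. Hence $(\gamma-\Delta)(\Delta+4)\ge0$, that is, $\Delta^2\le4\gamma+(\gamma-4)\Delta$. Integrating over $P$ and $P'$ with their nonnegative weights gives, at each $s$,

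$$a_2b_0-2a_1b_1+a_0b_2\le4\gamma\,a_0b_0+(\gamma-4)(a_1b_0-a_0b_1).$$

Integrate over $s$ and replace $a_k,b_k$ by $p_k$, at a cost of $C\sqrt\omega$. The last term then cancels, leaving

$$\int(p_0p_2-p_1^2)\,ds\le C(\gamma+\sqrt\omega).$$

Therefore $\mathcal V(g)\le C(\gamma+\sqrt\omega+|\Omega\setminus G|)$. Apply Lemma 13, and let $T$ be the orthogonal projection of $g$ onto $\mathcal T$. ∎

### A.5 Proofs of the main theorems

**Proposition 9.** Let $u_i=y_i-x_i$. For $T\in\mathcal T$ with dilation coefficient $\kappa$, put $v_i=u_i-T(x_i)$. Then

$$|y_i-y_j|^2=(1+2\kappa)s_{ij}+2\ell_{ij}+|u_i-u_j|^2.$$

So $v$ is admissible whenever $|\kappa|\le1/2$.

Let $\delta\le\delta_0$ be a small constant, and set $K_0=L_\varepsilon/\delta^2$. For $K\ge K_0$ we have $\omega\le\delta^2$. For small $\varepsilon$ we have $K_0\le\varepsilon^{-1/d}$ and $\varepsilon\le\delta$. Call $v$ *$t$-small* if $|v_{\iota(z)}|\le t$ outside a set of measure $\delta$. Initially, $v=u$ is $A\varepsilon$-small.

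*Halving the scale.* Suppose that $v$ is $t$-small with $t\ge K_0\varepsilon^2/\delta$. Lemma 14 with $K=K_0$ gives $T$ with $\|T\|_2\le C$ and $\|g-T\|_2^2\le C\delta$. Let $v_i'=v_i-tT(x_i)$. On $G$,

$$|v'_{\iota(z)}|\le t\big(|g(z)-T(z)|+C\varepsilon\big).$$

By Chebyshev's inequality, $|v'_{\iota(z)}|\le t/(2C_2)$ outside a set of measure $C\delta$, where $C$ does not depend on $\delta$.

Choose $\delta$ so that $C\delta\le\delta_0$ and $2C_2\delta\le1$. Lemma 12 then applies to $v'$ at level $t/(2C_2)$ with $K=K_0$. It shows that $(v')^*\le t/2$ outside a set of measure $C\delta^4$, which is at most $\delta$ for small $\delta$. Thus $v'$ is $t/2$-small.

Repeat this step until $t<K_0\varepsilon^2/\delta$. The subtracted fields have geometrically decreasing norm bounds, with sum at most $C\varepsilon$. In particular, every iterate is admissible. We end with $v_i=u_i-T(x_i)$, where $\|T\|_2\le C\varepsilon$ and $v$ is $(K_0\varepsilon^2/\delta)$-small.

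*Tail bounds.* For $K_0\le K'\le\varepsilon^{-1/d}$, apply Lemma 12 with parameter $K'$ and $t=K'\varepsilon^2/\delta$. It gives

$$|\{v^*>CK'\varepsilon^2\}|\le CL_\varepsilon^2K'^{\,2-2d}.$$

At $K'=\varepsilon^{-1/d}$ it also gives $\max_i|v_i|\le CL_\varepsilon\varepsilon^{2-1/d}$.

Given $K\ge1$, use the first bound with $K'=K_0K$ if $K_0K\le\varepsilon^{-1/d}$, and the second bound otherwise. In both cases,

$$|\{v^*>CL_\varepsilon^2K\varepsilon^2\}|\le CK^{2-2d}.$$

*The similarity.* Write $T(z)=b+\kappa z+Wz$, and let $S(z)=e^{-\kappa}e^{-W}z-b$. This is a similarity of ratio $1+O(\varepsilon)$, and $S(y_i)-x_i=v_i+O(\varepsilon^2)$. After enlarging the constant in $L_\varepsilon$, we obtain (b) and (c).

Integrating (c) up to the level given by (b) yields

$$\|e_S\|_2^2\le CL_\varepsilon^2\varepsilon^4\Big(1+\int_1^{\varepsilon^{-1/d}}K^{3-2d}\,dK\Big).$$

The integral is bounded for $d\ge3$. For $d=2$ it is logarithmic and is absorbed into $L_\varepsilon$. This proves (a). ∎

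**Theorem 3.** We use Theorem 3 of Arias-Castro (2017). It states that for a bounded, connected, open $\Omega$ there is a constant $C$ with the following property. If $x$ is $\varepsilon$-dense in $\Omega$ and $y$ satisfies (1), then some similarity $R$ satisfies

$$\max_i|y_i-R(x_i)|\le C\varepsilon\operatorname{diam}(y).$$

Normalize so that $\operatorname{diam}(y)=1$. Since $\operatorname{diam}(x)=1-O(\varepsilon)$, the ratio of $R$ is $1+O(\varepsilon)$. Apply Proposition 9 to $R^{-1}(y)$. ∎

**Theorem 4.** Let $h=c\varepsilon$ and $Z=\{z\in h\mathbb Z^d:B(z,h)\subset\Omega\}$. By convexity, $Z$ is $\varepsilon/2$-dense when $c$ is small. Let $\pi(z)\in\{0,1\}$ be the parity of $z_1/h$, and let $\mathbf e_1$ be the first coordinate vector. With $\gamma=h^2/10$, define

$$x_z=z+\gamma\,\pi(z)\,\mathbf e_1,\qquad y_z=z+2\gamma\,\pi(z)\,\mathbf e_1\qquad(z\in Z).$$

*The rankings agree.* Take $k=1$ for $x$ and $k=2$ for $y$. Each squared distance equals

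$$h^2N_1+2k\gamma hN_2+k^2\gamma^2N_3,$$

where the integers $N_1,N_2,N_3$ do not depend on $k$, $|N_2|\le1/h$, and $N_3\in\{0,1\}$. We have $8\gamma+4\gamma^2<h^2$ and $k\gamma<2h$. So in both configurations the distances are ordered lexicographically by $(N_1,N_2,N_3)$.

*The configurations are not similar.* Let $z$ and $z^\pm=z\pm h\mathbf e_1$ lie in $Z$, with $\pi(z)=1$. Then $y_z=(1-\vartheta)y_{z^-}+\vartheta y_{z^+}$, where $\vartheta=\frac12+\gamma/h$. For any similarity $S$, the errors $\zeta_z=S(y_z)-x_z$ therefore satisfy

$$\zeta_z-(1-\vartheta)\zeta_{z^-}-\vartheta\zeta_{z^+}=\gamma\,\mathbf e_1.$$

One of these three errors has norm at least $\gamma/2$. Every point of $B(z_0,r)$ has such a triple within distance $\varepsilon/2$.

The bound persists, with $\gamma/4$ in place of $\gamma/2$, under sufficiently small perturbations of $x$ and $y$. If $S$ has ratio at most $2$, the displayed identity changes by an arbitrarily small amount. If its ratio is larger, one of the three errors is at least $h/4$.

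*Removing ties.* Take the points one at a time, and move each by the same tiny multiple of a vector $\xi$ in both configurations. Strict inequalities persist.

At each stage, the remaining ties involve only unmoved points. A tie involving the current point changes at rate $2\xi\cdot(x_a-x_b)$ in $x$ and $2\xi\cdot(y_a-y_b)$ in $y$, for some distinct unmoved $a,b$. These two difference vectors agree in coordinates $2,\dots,d$, and their first coordinates have the same sign. Choose $(\xi_2,\dots,\xi_d)$ generic and $\xi_1>0$ small enough. Then both rates are nonzero and have the same sign, so each tie is broken in the same way in $x$ and $y$. ∎

**Theorem 5.** We show that on each entry to Step 2 there is a similarity $R$, of ratio in $[1/2,2]$, with $\max_i|\tilde x_i-R(x_i)|\le\sigma$.

*Initialization.* By a volume argument, the landmarks are $\varepsilon'$-dense with $\varepsilon'=\varepsilon+Cn_0^{-1/d}$. By the theorem of Arias-Castro, Step 1 has error at most $C\varepsilon'$ with respect to a similarity of ratio $1+O(\varepsilon')$. Choose $n_0$ large enough that this error is at most $\sigma_0$.

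*Induction.* The choice $w_i=R(x_i)-\tilde x_i$ is feasible, because

$$Q_{ij}(w)=|R(x_i)-R(x_j)|^2-|w_i-w_j|^2\qquad\text{and}\qquad|w_i-w_j|\le2\sigma.$$

For any feasible $w$, the configuration $y=R^{-1}(\tilde x+w)$ satisfies the hypotheses of Proposition 9, with $\sigma$ in place of $\varepsilon$ and $A=16(d+1)$. Here $x$ is $\sigma$-dense because $\sigma\ge\varepsilon$.

By (b), the points $\tilde x_i+w_i$ are within $CL_\sigma\sigma^{3/2}$ of $RS^{-1}(x_i)$. This is at most $\sigma/4$ when $\sigma_0$ is small, so after rounding the error is at most $\sigma/2$. Each round changes the ratio of $R$ by a factor $1+O(\sigma)$, so the ratio stays in $[1/2,2]$. In the last round $\sigma=\varepsilon$, and Proposition 9 gives (a)–(c).

*Running time.* Since $n\ge c\varepsilon^{-d}$, there are $O(\log n)$ rounds. Each solves a linear program with $nd$ variables, $O(n^4)$ constraints, and coefficients of $O(\log n)$ bits. ∎
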